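# Dual Averaging Selects Minima That Are Stable in the First Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modernized Dual Averaging (MDA) is SGD with momentum (SGD+M) plus a pull toward the initial point that vanishes like $1/k$. We ask whether this vanishing term changes which points are stable, and we show that it does. SGD+M is attracted to any regular interpolating point whose Lyapunov exponent is negative. For MDA, the deciding quantity is instead the growth rate of the first absolute moment of the linearized iteration. For almost every initialization, a run that stays near a compact set of regular interpolating points converges, and its limit is a critical point of the distance to the initialization at which this rate is at most one. We also prove a local converse and find the exponent of the escape time. Consequently, regular limits of MDA are never strict saddles and obey dimension-free sharpness bounds. Both conclusions fail for SGD+M and for every faster polynomial decay of the pull.

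## 1 Introduction

An overparameterized model has many points at which all stochastic gradients vanish. With a constant step size only some of them are stable, and stability is a common explanation of how an optimizer chooses among them. For SGD this filter is weak. Local convergence requires only a negative Lyapunov exponent (Chemnitz and Engel, 2024), and this can hold at very sharp minima and even at local maxima (Ziyin et al., 2022). The familiar flatness bounds assume mean-square stability (Wu et al., 2018; Wu and Su, 2023), which a limit of SGD need not have.

Jelassi and Defazio (2020) introduced MDA and observed that it equals SGD+M with a decaying $L_2$ penalty centered at the initial point. They suggested that this penalty explains why the two methods behave differently. However, the penalty disappears in the limit, so both methods have the same limiting linearization. Can they have different stable points?

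They can, for the following heuristic reason. Near a point that attracts SGD+M, the penalty displaces the iterate by about $1/k$ at step $k$. An unlucky run of mini-batches amplifies this displacement to order one with probability about $k^{-\kappa}$, where $\kappa$ is the order at which moments of the linearized iteration start to grow. These probabilities are summable exactly when $\kappa>1$. We turn this picture into theorems for the nonlinear algorithm, with momentum, mini-batches and manifolds of solutions.

### Contributions

- *A stability criterion for MDA*: first-moment stability is necessary for convergence to a regular point (Theorem 3.1). In its strict form it is locally sufficient at nondegenerate local minimizers of the distance to the initialization (Theorem 3.2). The step size need not be small, and the Hessians need not commute, be positive semidefinite or act irreducibly.
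- *The escape time*: at step $k$, MDA leaves a point with index $\kappa<1$ after roughly $k^{\kappa}$ further steps, whereas SGD+M stays forever with high probability (Theorem 3.3).
- *A separation from SGD+M*: regular limits of MDA satisfy curvature bounds with no stability hypothesis (Corollary 3.4). No such bounds hold if $1/k$ is replaced by $k^{-a}$ with $a>1$. In an explicit example, SGD converges to the global maximum with probability close to one, while MDA with the same step size converges to the global minimum almost surely.

### Related Work

**Dual averaging.** Jelassi and Defazio (2020) bound the average squared gradient norm of MDA on a bounded domain. Liu et al. (2025) prove rates for classical stochastic dual averaging without that restriction. These guarantees match those of SGD up to logarithms and do not describe the limit.

**Stability of SGD.** Wu et al. (2018) and Mulayoff and Michaeli (2024) study mean-square stability. Wu and Su (2023) show that it implies $\operatorname{tr}\nabla^2f\le2/\eta$ for single-sample regression. The closest nonlinear result is that of Chemnitz and Engel (2024): for single-sample SGD without momentum, the sign of the Lyapunov exponent determines which regular minima can be found. Like them, we use homogeneous Lyapunov functions, a method going back to Baxendale and Stroock (1988).

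**Forced random recursions.** Power-law tails of random affine recursions are due to Kesten (1973), and Gurbuzbalaban et al. (2021) apply them to SGD. Bursts caused by small perturbations are known as bubbling (Ashwin et al., 1994). Berkolaiko and Rodkina (2006) relate almost sure convergence of scalar recursions to the moments of the multiplier and the decay of the forcing. The scalar mechanism behind our results is theirs. Our setting adds products of matrices, forcing that may cancel, and a limit that is not known in advance because the iterate moves along a manifold.

**Decaying and uncentered regularization.** Kassing et al. (2025) analyze decaying Tikhonov regularization for convex SGD. Boursier et al. (2025) show that gradient flow with small weight decay slowly reduces the norm along a manifold of minima, and the same drift appears here. Ziyin et al. (2025) use a fixed off-center penalty to remove the symmetries that cause stochastic collapse (Chen et al., 2023).

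## 2 Linearizing dual averaging

We minimize $f(x)=\mathbb E[f_\xi(x)]$ over $\mathbb R^n$, where $\xi$ labels a mini-batch.

**Assumption 1 (Oracle).** The variables $\xi_0,\xi_1,\dots$ are i.i.d. and take finitely many values $i$, each with positive probability. Every $f_i$ is $C^\infty$.

This assumption is in force throughout.

**Modernized dual averaging.** Fix $\eta>0$ and $c\in(0,1]$, and put $\theta=1-c$. Starting from $z_0=x_0$, MDA computes
$$z_{k+1}=x_0-\frac{\eta}{\sqrt{k+1}}\sum_{j=0}^k\sqrt{j+1}\,\nabla f_{\xi_j}(x_j),\qquad x_{k+1}=\theta x_k+cz_{k+1}.$$
As Jelassi and Defazio observed, this can be written as
$$z_{k+1}=z_k-\eta\nabla f_{\xi_k}(x_k)+\epsilon_k(x_0-z_k),\qquad x_{k+1}=\theta x_k+cz_{k+1},\tag{1}$$
where $\epsilon_k=1-\sqrt{k/(k+1)}\sim1/(2k)$. We study (1) for deterministic $\epsilon_k\in[0,1]$. The choice $\epsilon_k\equiv0$ is SGD+M.

**Possible limits.** Let $Z=\{x:\nabla f_i(x)=0\text{ for all }i\}$ be the set of *interpolating points*. It may contain saddles and maxima.

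**Proposition 2.1.** *Let $\epsilon_k\to0$. Almost surely, if $x_k$ converges, then its limit lies in $Z$.*

*Proof.* The sequence $z_{k+1}=(x_{k+1}-\theta x_k)/c$ also converges, so $\nabla f_{\xi_k}(x_k)\to0$ by (1). Every $i$ is drawn infinitely often. ∎

**Moment radii.** Suppose that $Z$ is a smooth submanifold near $p$, possibly a single point. Write $T_p$ and $N_p$ for its tangent and normal spaces. The Hessians $H_i=\nabla^2f_i(p)$ vanish on $T_p$ and map into $N_p$.

For a subspace $E\subseteq\mathbb R^n$, the corresponding space of states $(z,x)$ is $\widehat E=E\times E$ if $c<1$, and $\widehat E=\{(v,v):v\in E\}$ if $c=1$. The linearization of SGD+M on $\widehat N_p$ is
$$A_i(z,x)=(z',\ \theta x+cz'),\qquad z'=z-\eta H_ix.\tag{2}$$
Put $\Pi_m=A_{\xi_{m-1}}\cdots A_{\xi_0}$. For $s>0$, the *$s$-radius* is
$$\rho_s(p)=\lim_{m\to\infty}\big(\mathbb E\|\Pi_m\|^s\big)^{1/(sm)}.$$
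By submultiplicativity, the limit exists and equals the infimum. Hölder's inequality shows that $\rho_s$ is nondecreasing in $s$ and that $s\log\rho_s$ is convex or identically $-\infty$. Thus $\rho_s$ is continuous in $s$.

The Lyapunov exponent is negative exactly when $\rho_s<1$ for some $s>0$. Strict mean-square stability means $\rho_2<1$.

## 3 Convergence analysis

**Assumption 2 (Decay).** $\epsilon_k\sim\bar\epsilon\,k^{-a}$ for some $\bar\epsilon>0$ and $a\in(1/2,1]$.

MDA is the case $a=1$.

**Definition.** A point $p\in Z$ is *regular* if:

- (R1) $Z$ is a smooth submanifold near $p$.
- (R2) No nonzero vector in $N_p$ is an eigenvector of all the $H_i$ with the same eigenvalue.
- (R3) If $c=1$, then $2/\eta$ is not an eigenvalue of any $H_i$.

Condition (R2) says that no normal mode is free of noise. Section 4.1 shows that, in regression with generic labels and $c<1$, every zero-loss point is regular.

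The three conditions are open in $Z$. The regular points therefore form a submanifold $M$, whose components may have different dimensions. Let
$$\phi(q)=\tfrac12\|q-x_0\|^2\qquad(q\in M).$$
A point $p\in M$ is critical for $\phi$ exactly when $x_0-p\in N_p$.

**Theorem 3.1 (Selection).** *Let Assumption 2 hold. For Lebesgue-almost every $x_0$ and every compact $K\subset M$, there is $r>0$ with the following property. Almost surely, either*
$$\limsup_{k\to\infty}\operatorname{dist}(x_k,K)\ge r,$$
*or $x_k$ converges to a point $x_\infty\in K$ such that*
$$x_0-x_\infty\in N_{x_\infty}\qquad\text{and}\qquad\rho_{1/a}(x_\infty)\le1.\tag{3}$$
*Only finitely many points of $K$ satisfy (3). In particular, almost surely, a bounded run whose accumulation points are all regular converges to a point satisfying (3).*

In the next two results, (1) is started at time $k$ from a state $(z_k,x_k)\in\widehat{\mathbb R^n}$ near $(p,p)$, with the anchor $x_0$ unchanged. Define
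$$d_j=\|z_j-p\|+\|x_j-p\|,\qquad\tau_R=\inf\{j\ge k:d_j>R\}.$$

**Theorem 3.2 (Attraction).** *Let $p\in M$. Each conclusion below holds with probability tending to one as $k\to\infty$ and $d_k\to0$.*

*(a) Under Assumption 2, if $p$ is a nondegenerate local minimizer of $\phi$ and $\rho_{1/a}(p)<1$, then $x_j\to p$.*

*(b) Suppose that $\rho_s(p)<1$ and $\sum_j(\epsilon_j+\epsilon_j^s)<\infty$ for some $s\in(0,2]$. Then, for any fixed $R>0$, the sequence $x_j$ converges to a point of $M$ within distance $R$ of $p$.*

Part (b) covers SGD+M whenever its Lyapunov exponent is negative. The two methods therefore disagree at points where $\rho_s$ crosses one at some $s<1$. The disagreement appears after far fewer than $k$ further steps.

**Theorem 3.3 (Escape time).** *Consider MDA. For almost every $x_0$, the following holds at every critical point $p$ of $\phi$ such that $\rho_\kappa(p)=1$ for some $\kappa\in(0,1)$. For every $\zeta>0$ and all sufficiently small $R$, starting from $d_k=O(1/k)$,*
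$$\mathbb P\big(k^{\kappa-\zeta}\le\tau_R-k\le k^{\kappa+\zeta}\big)\to1\qquad(k\to\infty).$$
*The upper bound needs no condition on $d_k$.*

Condition (3) also constrains the curvature at the limit.

**Corollary 3.4.** *Every limit in Theorem 3.1 satisfies*
$$0\preceq\nabla^2f(x_\infty)\preceq\frac{2(2-c)}{c\eta}I.$$
*If the mini-batch Hessians at $x_\infty$ have rank at most $b$, then also*
$$\operatorname{tr}\nabla^2f(x_\infty)\le\frac{2b(2-c)}{c\eta}.$$

For $b=c=1$, this is the bound that Wu and Su (2023) derive from mean-square stability. Here it follows from convergence alone. The theorems are proved in Appendices A and B, and the corollary in Appendix C.

## 4 Examples

### 4.1 Regression with a smooth network

Let $F_1,\dots,F_m$ be the outputs of a smooth model on $m$ inputs. Draw $S$ uniformly among the subsets of size $b$, where $1\le b<m$, and let
$$f_S(x)=\frac1{2b}\sum_{j\in S}(F_j(x)-y_j)^2.$$
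By Sard's theorem, for almost every label vector $y$ the gradients $\nabla F_j$ are linearly independent at every zero-loss point (Cooper, 2021). Near such a point, $Z$ is the manifold $\{F=y\}$, and $H_S=b^{-1}\sum_{j\in S}\nabla F_j\nabla F_j^\top$.

Suppose that $H_Sv=\lambda v$ for all $S$. If $\lambda=0$, then $v$ is tangent. If $\lambda\ne0$, then $v$ lies in $\bigcap_S\operatorname{span}\{\nabla F_j:j\in S\}=\{0\}$. Hence (R2) holds.

Take $c<1$, almost any labels and almost any initialization. Then, almost surely, *if the MDA iterates are bounded and the training loss tends to zero*, they converge, the limit satisfies (3) with $a=1$, and
$$\frac1m\sum_{j=1}^m\|\nabla F_j(x_\infty)\|^2\le\frac{2b(2-c)}{c\eta}.$$

### 4.2 A problem on which MDA succeeds and SGD fails

Take $n=c=\eta=1$. Draw $f_1=0.6\cos x$ and $f_2=-0.5\cos x$ with equal probability. Then $f=0.05\cos x$ has a global maximum at $0$ and a global minimum at $\pi$, and both are regular. As in Kan (1994), both endpoints of $[0,\pi]$ attract the unforced iteration.

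| Point | Multipliers | Lyapunov exponent | $\rho_1$ | $\rho_2^2$ |
|---|---|---|---|---|
| maximum $0$ | $1.6,\ 0.5$ | $\frac12\log0.8<0$ | $1.05$ | $1.405$ |
| minimum $\pi$ | $0.4,\ 1.5$ | $\frac12\log0.6<0$ | $0.95$ | $1.205$ |

The Lyapunov criterion accepts both points, and the mean-square criterion rejects both.

**Proposition 4.1.** *As $x_0\downarrow0$, the probability that SGD converges to the maximum tends to one. For every $x_0\in(0,\pi)$, MDA converges to the minimum almost surely.*

*Proof.* SGD is time-homogeneous, so the first claim follows from Theorem 3.2(b).

For MDA, $x_1\in(0,\pi)$. For $k\ge1$ we have $\epsilon_k<0.3$, so the update maps
$$x\mapsto(1-\epsilon_k)x+h\sin x+\epsilon_kx_0,\qquad h\in\{0.6,-0.5\},$$
are increasing and preserve $[0,\pi]$.

At $p=0$, no $y$ satisfies $H_1y=H_2y=x_0$. Lemma B.1(b) thus applies with $s=1$, and it gives $R>0$ such that $x_k>R/2$ infinitely often, almost surely.

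At late times, a bounded number of consecutive draws of $f_1$ takes any point of $[R/2,\pi]$ into a prescribed neighborhood of $\pi$. By Theorem 3.2(a), the conditional probability of $\{x_j\to\pi\}$ therefore exceeds a fixed positive constant infinitely often. By Lévy's zero–one law, this event holds almost surely. ∎

### 4.3 Ablation of the decay rate

**Proposition 4.2.** *Fix $\eta$, $c$, $a>1$ and any real $h\ne1/\eta$. There is a one-dimensional problem with $f(x)=hx^2/2$, for which $0$ is regular, such that $x_k\to0$ almost surely for every $x_0$ and every schedule $\epsilon_k=O(k^{-a})$.*

*Proof.* Let $f_i=h_ix^2/2$. Take $h_1=1/\eta$ with probability $1-\omega$, and $h_2=(h-(1-\omega)h_1)/\omega$ with probability $\omega$. The origin is regular for small $\omega$.

The matrix $A_1$ has spectral radius $\sqrt\theta<1$, so we can choose a norm with $\|A_1\|<1$. Also $\|A_2\|\le C/\omega$. Fix $s\in(1/a,1)$. For small $\omega$,
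$$\lambda:=\mathbb E\|A_\xi\|^s\le\|A_1\|^s+C^s\omega^{1-s}<1.$$
With $u_k=(z_k,x_k)$, subadditivity of $t\mapsto t^s$ gives
$$\mathbb E\|u_{k+1}\|^s\le(\lambda+C'\epsilon_k^s)\,\mathbb E\|u_k\|^s+C'\epsilon_k^s.$$
Since $\sum\epsilon_k^s<\infty$, we obtain $\sum\mathbb E\|u_k\|^s<\infty$. ∎

Here $h$ may be negative or arbitrarily large. So $1/k$ is the fastest polynomial decay for which any of the bounds in Corollary 3.4 holds.

## 5 Tips for usage

- Only the last stage of a schedule matters for Theorem 3.1. Its proof uses (1) for large $k$ only, so $\eta$ and $c$ need only be eventually constant.
- The square root in MDA is not essential. Replacing $\sqrt{k+1}$ by $(k+1)^t$ with $t>0$, in both the weights and the scaling, gives $\epsilon_k\sim t/k$ and the same criterion.
- The stronger filter has a cost. Suppose that the iterates keep returning to a compact set of regular minima, none of which satisfies (3). Then excursions of a fixed size recur forever, even at a step size for which SGD+M would settle.

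## 6 Conclusion

The penalty in MDA vanishes, but it raises the stability requirement from a negative Lyapunov exponent to a condition on the first moment. This gives a precise sense in which MDA is more selective than SGD+M with the same parameters. Our results do not decide the boundary case $\rho_1=1$, and they do not cover singular points of $Z$. Whether this mechanism accounts for the language-modeling results of Jelassi and Defazio is an empirical question that we have not tested.

---

**Notation.** $\mathbb E_k$ is conditional expectation given $\xi_0,\dots,\xi_{k-1}$. Positive constants $C$ and $\delta$ may change from line to line. We put $Bv=(v,cv)$. A family of matrices is *irreducible* if it has no common invariant subspace other than zero and the whole space.

We use the following result.

**Theorem (Protasov and Voynov, 2017, Corollary 1).** *Suppose that every element of the closed semigroup generated by an irreducible finite family of nonsingular real matrices has spectral radius one. Then all its elements are orthogonal in some common basis.*

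## A Analysis of the linearized method

Fix $p\in M$. The $H_i$ are symmetric, so $N_p$ is an orthogonal sum of minimal common invariant subspaces, which we call *blocks*. By (R2), the $H_i$ do not all coincide on any block. Write $\rho_s^E$ for the $s$-radius on $\widehat E$. Then $\rho_s(p)$ is the maximum of $\rho_s^E$ over the blocks.

### A.1 Moment growth on a block

**Lemma A.1.** *Let $E$ be a block, and restrict all matrices to $\widehat E$.*

*(a) The family $(A_i)$ is irreducible.*

*(b) For each $s>0$ there is $\delta>0$ such that, for all $m$ and $u$,*
$$\mathbb E\|\Pi_mu\|^s\ge\delta\,\mathbb E\|\Pi_m\|^s\,\|u\|^s\ge\delta\,(\rho_s^E)^{sm}\|u\|^s.$$

*(c) There is at most one $s>0$ with $\rho_s^E=1$.*

*Proof.* (a) This is immediate for $c=1$, so let $c<1$. Then $\det A_i=\theta^{\dim E}$, and direct computation gives
$$A_i+\theta A_i^{-1}=S_i\oplus S_i,\qquad S_i=(1+\theta)I-c\eta H_i.$$
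A nonzero invariant subspace $Y$ is therefore also invariant under every $H_i\oplus H_i$. Its projection on the $x$ coordinate is nonzero because $A_i(z,0)=(z,cz)$. That projection is invariant under the $H_i$, so it equals $E$.

Next, $(A_i-A_j)(z,x)=-\eta B(H_i-H_j)x$. Hence the subspace $\{v:Bv\in Y\}$ is nonzero. It is also invariant under the $H_i$, so it equals $E$. Finally,
$$A_iBv=B(v-c\eta H_iv)+(0,\theta cv).$$
Thus $Y$ contains both $BE$ and $\{0\}\times E$, and so $Y=\widehat E$.

(b) Let $\mathcal W$ be the set of products of at most $\dim\widehat E$ factors, including the identity. By (a), the vectors $Du$ with $D\in\mathcal W$ span $\widehat E$ whenever $u\ne0$. Compactness gives
$$\max_{D\in\mathcal W}\|XDu\|\ge\delta\|X\|\|u\|\qquad\text{for all matrices }X\text{ and vectors }u.\tag{4}$$
If $D$ has $j$ factors, conditioning on the first $j$ draws gives
$$\mathbb E\|\Pi_mDu\|^s\le C\,\mathbb E\|\Pi_{m+j}u\|^s\le C'\,\mathbb E\|\Pi_mu\|^s.\tag{5}$$
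Apply (4) with $X=\Pi_m$ and use (5) to obtain the first inequality. The second holds because $\rho_s^E$ is an infimum over $m$.

(c) Suppose that $\rho_s^E=\rho_t^E=1$ with $s<t$. Put $\mu_m=\mathbb E\|\Pi_m\|^t$. By (b) and independence, $\mu_{m+l}\ge\delta\mu_m\mu_l$. Since $\mu_m^{1/m}\to1$, this forces $\mu_m\le1/\delta$.

For a unit vector $u$, let $u_m=\Pi_mu$. Then $\mathbb E\|u_m\|^t\le C$, and $\mathbb E\|u_m\|^s\ge\delta$ by (b). Hölder's inequality yields $\gamma>0$, independent of $m$ and $u$, with
$$\mathbb P(\|u_m\|\ge\gamma)\ge\gamma.$$
In particular, $\|u_m\|\ge\gamma$ infinitely often with probability at least $\gamma$. Also, the Markov property at the first time the norm exceeds $R$ gives
$$\gamma\,\mathbb P\big(\sup_m\|u_m\|>R\big)\le\sup_m\mathbb P(\|u_m\|\ge\gamma R)\le C(\gamma R)^{-t}.$$
So $u_m$ is almost surely bounded.

Suppose that the set of all products were unbounded. By (4), for each $R$, any vector of norm at least $\gamma$ could be sent beyond norm $R$ in a bounded number of steps, with probability bounded below. Lévy's zero–one law would then make $u_m$ unbounded with probability at least $\gamma$. Hence all products have norm at most some $C_0\ge1$.

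Now suppose that some product of length $l$ had norm below $1/(2C_0)$. Split the draws into consecutive groups of length $l$, and let $J$ count the groups among the first $m$ that spell this product. Then $\|\Pi_{ml}\|\le C_02^{-J}$. Since $J$ is binomial, this would give $\rho_s^E<1$.

All products thus have norm in $[1/(2C_0),C_0]$, so every element of the closed semigroup has spectral radius one. If $c<1$, the theorem of Protasov and Voynov gives $|\det A_i|=1$, which is false.

If $c=1$, the symmetric matrices $I-\eta H_i$ have spectrum in $(-1,1]$ by (R3). Their product, with each taken once, has spectral radius one, so it preserves the norm of some unit vector. That vector must be fixed by every factor, which contradicts (R2). ∎

Call $s$ *noncritical* at $p$ if no block has $\rho_s^E=1$. By (c), all but finitely many $s$ are noncritical.

Let $U_s$ be the sum of the blocks with $\rho_s^E>1$, and let $W_s$ be the sum of the others. By (b),
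$$W_s=\Big\{w\in N_p:\limsup_m\big(\mathbb E\|\Pi_mBw\|^s\big)^{1/m}\le1\Big\},\tag{6}$$
and there is $\lambda>1$ such that
$$\mathbb E\|\Pi_mu\|^s\ge\delta\lambda^m\|u\|^s\qquad(u\in\widehat U_s).\tag{7}$$
Call $v\in N_p$ *$s$-exciting* if there is no $y\in N_p$ such that $v-H_iy\in W_s$ for all $i$.

### A.2 Lyapunov functions

A *drift function of degree $s$* for linear maps $(L_i)$ is a continuous function $V$ such that $V(tw)=t^sV(w)$ for $t\ge0$ and
$$\mathbb E\,V(L_\xi w)-V(w)\ge\|w\|^s.$$
It may take either sign.

**Lemma A.2.** *Given such a $V$, there are $\delta,C>0$ with the following property. If $e\ge0$ and $\|w_i'-L_iw\|\le\delta\|w\|+e$ for all $i$, then*
$$\mathbb E\,V(w'_\xi)-V(w)\ge\tfrac12\|w\|^s-Ce^s.$$

*Proof.* By homogeneity and uniform continuity on bounded sets, choose $\delta$ so that an error of size $2\delta\|w\|$ changes $V(L_iw)$ by at most $\frac12\|w\|^s$. This settles the case $e\le\delta\|w\|$. Otherwise $w$ and all the $w_i'$ are $O(e)$, and every term is $O(e^s)$. ∎

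Let $P_p$ be the orthogonal projection on $N_p$. Extend $A_i$ to $\widehat{\mathbb R^n}$ by taking $z'=P_pz-\eta H_ix$ in (2). On $\widehat T_p$, the extension is the contraction $(z,x)\mapsto(0,\theta x)$.

**Lemma A.3.** *Let $s$ be noncritical at $p$.*

*(a) The family $(A_i)$ has a drift function $V$ of degree $s$ on $\widehat{\mathbb R^n}$. If $\rho_s(p)<1$, we can take $V(u)\le-\|u\|^s$.*

*(b) If $v$ is $s$-exciting, then the maps*
$$\widetilde A_i(u,\epsilon)=(A_iu+\epsilon Bv,\ \epsilon)$$
*have a drift function of degree $s$ on $\widehat{\mathbb R^n}\times\mathbb R$.*

Part (b) is the key step. Although $\epsilon$ itself does not grow, the drift is at least $|\epsilon|^s$ at every state.

*Proof.* For a family with random products $L^{(j)}$, put $Q(w)=\sum_{j<m}\mathbb E\|L^{(j)}w\|^s$. Then
$$\mathbb E\,Q(L_\xi w)-Q(w)=\mathbb E\|L^{(m)}w\|^s-\|w\|^s.$$
Call the family *expanding* if, for some $m$, $\mathbb E\|L^{(m)}w\|^s\ge2\|w\|^s$ for all $w$. In that case $Q$ is a drift function. Call it *contracting* if this moment is at most $\frac12\|w\|^s$ for all $w$. In that case $-2Q$ is a drift function, and $-2Q(w)\le-2\|w\|^s$.

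(a) Write $u=u_++u_-$ with $u_+\in\widehat U_s$ and $u_-\in\widehat W_s\oplus\widehat T_p$. The family is expanding on the first space by (7). It is contracting on the second because $s$ is noncritical. Let $V_+$ and $V_-$ be the resulting drift functions. A large multiple of $V_+(u_+)+V_-(u_-)$ works. If $\rho_s(p)<1$, only $V_-$ is present.

(b) Let $v_+$ be the component of $v$ in $U_s$. The pair $w=(u_+,\epsilon)$ evolves on its own, under
$$L_iw=(A_iu_++\epsilon Bv_+,\ \epsilon).$$
A common fixed vector $((z,x),\epsilon)$ satisfies $z=x$ and $\eta H_ix=\epsilon v_+$ for all $i$. Since $v$ is exciting, $\epsilon=0$. Then $x=0$ by (R2). By compactness, for every $w$ there is therefore an $i$ with
$$\|L_iw-w\|\ge\delta\|w\|.$$

The difference $L_iw-w$ lies in $\widehat U_s\times\{0\}$, where (7) applies. Using also the argument of (5),
$$\delta\lambda^m\|w\|^s\le\mathbb E\|L^{(m)}(L_iw-w)\|^s\le2^s\big(\mathbb E\|L^{(m)}L_iw\|^s+\mathbb E\|L^{(m)}w\|^s\big)\le C\,\mathbb E\|L^{(m)}w\|^s.$$
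So $(L_i)$ is expanding and has a drift function $\widetilde V_+(u_+,\epsilon)$.

By Lemma A.2, the drift of $V_-(u_-)$ under $\widetilde A_\xi$ is at least $\frac12\|u_-\|^s-C|\epsilon|^s$. A large multiple of $(C+1)\widetilde V_++V_-$ is the required function. ∎

### A.3 Generic initial points

**Lemma A.4.** *For almost every $x_0$, both of the following hold.*

*(G1) Every critical point of $\phi$ is nondegenerate.*

*(G2) For every critical point $p$ and every rational $s>0$ with $\rho_s(p)>1$, the vector $x_0-p$ is $s$-exciting.*

*Proof.* The normal bundle $\{(p,v):p\in M,\ v\in N_p\}$ has dimension $n$. A critical point $p$ of $\phi$ is degenerate exactly when $(p,x_0-p)$ is a critical point of the map $(p,v)\mapsto p+v$ (Milnor, 1963, §6). Sard's theorem gives (G1).

Fix $s$. Let $\mathcal B$ consist of the pairs $(p,v)$ for which $\rho_s(p)>1$ and $v$ is not $s$-exciting. By (6), $\mathcal B$ is the projection of a Borel set of triples $(p,v,y)$, so it is Lebesgue measurable. When $\rho_s(p)>1$, its fiber over $p$ is
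$$W_s\oplus H_1\{y\in U_s:H_iy=H_1y\text{ for all }i\}.$$
This is a proper subspace of $N_p$, because the $H_i$ do not all coincide on $U_s\ne\{0\}$.

By Fubini's theorem, $\mathcal B$ is null. So is its image under the smooth map $(p,v)\mapsto p+v$. Taking the union over rational $s$ gives (G2). ∎

By (G1), $\phi$ has finitely many critical points in each compact subset of $M$, and countably many in total.

## B Convergence analysis of MDA

### B.1 Coordinates and useful inequalities

Let $\operatorname{proj}$ be the nearest-point projection onto $M$, which is smooth on a neighborhood of $M$. When $z_k$ lies in this neighborhood, put
$$p_k=\operatorname{proj}(z_k),\qquad u_k=(z_k-p_k,\ x_k-p_k).$$
The gradient of $\phi$ along $M$ is $G(q)=(I-P_q)(q-x_0)$. The following estimates are uniform for $p_k$ in a compact subset of $M$ and for small $\|u_k\|$ and $\epsilon_k$.

Taylor expansion of (1) gives
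$$z_{k+1}-p_k=(z_k-p_k)-\eta H_{\xi_k}(p_k)(x_k-p_k)+\epsilon_k(x_0-p_k)+O(\|u_k\|^2+\epsilon_k^2).$$
The first two terms are normal at $p_k$. Since $\operatorname{proj}(q+h)=q+(I-P_q)h+O(\|h\|^2)$, we obtain
$$p_{k+1}=p_k-\epsilon_kG(p_k)+O(\|u_k\|^2+\epsilon_k^2),\tag{8}$$
$$\phi(p_{k+1})=\phi(p_k)-\epsilon_k\|G(p_k)\|^2+O(\|u_k\|^2+\epsilon_k^2).\tag{9}$$
Moreover,
$$x_{k+1}-p_{k+1}=\theta(x_k-p_k)+c(z_{k+1}-p_{k+1})-\theta(p_{k+1}-p_k).$$
It follows that
$$u_{k+1}=A_{\xi_k}(p_k)u_k+\epsilon_k\psi(p_k)+O(\|u_k\|^2+\epsilon_k^2),\tag{10}$$
where $\psi(q)=BP_q(x_0-q)+(0,\theta G(q))$. Both $A_i(q)$ and $\psi(q)$ are continuous in $q$. At a critical point $p$ of $\phi$, we have $\psi(p)=B(x_0-p)$.

Near a fixed $p\in M$, the distance $d_j$ is comparable to $\|u_j\|+\|p_j-p\|$, and $d_{j+1}\le C(d_j+\epsilon_j)$. Suppose that $R$ is small, $d_k\le R$, and $\epsilon_j\le R$ for $j\ge k$. Then $d_j\le CR$ and the coordinates are defined for all $k\le j\le\tau_R$.

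**Lemma B.1.** *Let $p\in M$, $s>0$ and $\epsilon_j\to0$. The following hold for all sufficiently small $R$ and then all sufficiently large $k$, starting from $d_k\le R$.*

*(a) If $\rho_s(p)<1$, then for every $m\ge k$,*
$$\mathbb E_k\sum_{j=k}^{\tau_R\wedge m}\|u_j\|^s\le C\Big(d_k^s+\sum_{j=k}^{m-1}\epsilon_j^s\Big).$$

*(b) Suppose that $s$ is noncritical, that $x_0-p$ lies in $N_p$ and is $s$-exciting, and that $\epsilon_{j+1}/\epsilon_j\to1$. Then*
$$\mathbb E_k\sum_{k\le j<\tau_R}\epsilon_j^s\le C.$$
*In particular, $\tau_R<\infty$ almost surely if $\sum\epsilon_j^s=\infty$.*

*Proof.* (a) Take $V\le-\|\cdot\|^s$ from Lemma A.3(a). For $j<\tau_R$, (10) gives
$$\|u_{j+1}-A_{\xi_j}(p)u_j\|\le\delta\|u_j\|+C\epsilon_j,$$
where $\delta$ can be made as small as we wish by decreasing $R$. By Lemma A.2,
$$\mathbb E_jV(u_{j+1})-V(u_j)\ge\tfrac12\|u_j\|^s-C\epsilon_j^s.$$
Sum over $k\le j<\tau_R\wedge m$. Use $V\le-\|\cdot\|^s$ at the final time and $|V(u_k)|\le Cd_k^s$ at the initial time.

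(b) Take $V$ from Lemma A.3(b) with $v=x_0-p$, and put $w_j=(u_j,\epsilon_j)$. By (10) and $\epsilon_{j+1}/\epsilon_j\to1$,
$$\|w_{j+1}-\widetilde A_{\xi_j}w_j\|\le\delta\|w_j\|\qquad(k\le j<\tau_R),$$
where $\delta$ is as small as we wish for small $R$ and large $k$. Lemma A.2 with $e=0$ gives
$$\mathbb E_jV(w_{j+1})-V(w_j)\ge\tfrac12\epsilon_j^s.$$
The values $V(w_j)$ are uniformly bounded for $j\le\tau_R$. Sum up to $\tau_R\wedge m$ and let $m\to\infty$. ∎

### B.2 Proof of Theorem 3.1

Fix $x_0$ satisfying (G1) and (G2). Let $K'$ be a compact neighborhood of $K$ in $M$. Let $\Omega_r$ be the event that $\limsup\operatorname{dist}(x_k,K)<r$.

**Entering the coordinates.** From (1),
$$z_{k+1}-x_{k+1}=\theta\big[(1-\epsilon_k)(z_k-x_k)-\eta\nabla f_{\xi_k}(x_k)+\epsilon_k(x_0-x_k)\big].$$
All the gradients vanish on $K$, and $\theta<1$. Hence $\limsup\|z_k-x_k\|\le Cr$ on $\Omega_r$. Given $r'>0$, we can therefore choose $r$ so that, on $\Omega_r$, the coordinates are eventually defined and satisfy
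$$p_k\in K',\qquad\|u_k\|\le r'.\tag{11}$$

**Square summability of the normal displacement.** At each point of $K'$, choose a noncritical $s\in(1/a,2)$ and a drift function from Lemma A.3(a). By (10), Lemma A.2 and compactness, finitely many open sets $O_l\subset M$ cover $K'$, with exponents $s_l$ and functions $V_l$, such that
$$\mathbb E_kV_l(u_{k+1})-V_l(u_k)\ge\tfrac12\|u_k\|^{s_l}-C\epsilon_k^{s_l}$$
whenever $p_k\in O_l$ and $\|u_k\|$ and $\epsilon_k$ are small.

Choose smooth $\chi_l\ge0$ with compact support in $O_l$ and $\sum_l\chi_l=1$ on $K'$. Put $\sigma=\min_ls_l$ and
$$\Gamma_k=\sum_l\chi_l(p_k)V_l(u_k).$$
By (8), (10) and $\sigma>1$, changing the weights from $\chi_l(p_k)$ to $\chi_l(p_{k+1})$ costs at most
$$C(\epsilon_k+\|u_k\|^2)(\epsilon_k+\|u_k\|)\le\tfrac14\|u_k\|^2+C'\epsilon_k^2,$$
provided that $r'$ is small and $k$ is large. Since every $s_l<2$, we obtain, under (11),
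$$\mathbb E_k\Gamma_{k+1}-\Gamma_k\ge\tfrac14\|u_k\|^2-C\epsilon_k^\sigma.$$

Fix a large $k_0$, and let $\tau$ be the first time $k\ge k_0$ at which (11) fails. If $\tau>k_0$, then $\Gamma_k$ is uniformly bounded for $k_0\le k\le\tau$. Also $\sum\epsilon_k^\sigma<\infty$, because $\sigma>1/a$. Summing the last inequality gives
$$\mathbb E\sum_{k_0\le k<\tau}\|u_k\|^2<\infty.$$
Taking the union over $k_0$, the tail of $\sum\|u_k\|^2$ is finite almost surely on $\Omega_r$.

**Convergence along the manifold.** On this event, the errors in (8) and (9) are summable, since $a>1/2$. By (9),
$$\sum_k\epsilon_k\|G(p_k)\|^2<\infty.$$
Since $\sum\epsilon_k=\infty$, some zero $p$ of $G$ is an accumulation point of $p_k$. It is isolated by (G1).

For small $\gamma>0$, $\|G\|$ is therefore bounded below on the annulus $\{q\in M:\gamma\le\|q-p\|\le2\gamma\}$. By (8), the steps that begin in this annulus have finite total length. The step lengths tend to zero, so the annulus is crossed only finitely often. As $\gamma$ is arbitrary, $p_k\to p$, and hence $x_k,z_k\to p$.

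There are finitely many critical points in $K'$. After decreasing $r$, the limit must therefore lie in $K$.

**Excluding unstable limits.** Let $p$ be a critical point of $\phi$ with $\rho_{1/a}(p)>1$. By continuity, there is a rational noncritical $s<1/a$ with $\rho_s(p)>1$. By (G2), $x_0-p$ is $s$-exciting.

Since $\sum\epsilon_k^s=\infty$, Lemma B.1(b) shows that the state almost surely leaves a fixed neighborhood of $(p,p)$ after every large time. Thus $\mathbb P(x_k\to p)=0$. The critical points form a deterministic countable set, so (3) follows.

For the last assertion, apply the result to a sequence of compact sets whose interiors increase to $M$. ∎

### B.3 Proof of Theorem 3.2

In case (a), use continuity to choose $s\in(1/a,2)$ with $\rho_s(p)<1$. In case (b), use the given $s$. In both cases $\sum\epsilon_j^s<\infty$.

Fix a small $R$ and any $\gamma\in(0,1)$. By Lemma B.1(a) and Markov's inequality,
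$$\sum_{k\le j\le\tau_R}\|u_j\|^s\le\gamma\tag{12}$$
with probability tending to one as $k\to\infty$ and $d_k\to0$. On this event, the sum of the $\|u_j\|^2$ over the same range is also at most $\gamma$.

(a) Nondegeneracy of the minimum and (9) give, for $k\le j\le\tau_R$,
$$\delta\|p_j-p\|^2\le\phi(p_j)-\phi(p)\le C\Big(d_k^2+\gamma+\sum_{l\ge k}\epsilon_l^2\Big).$$
For small $\gamma$ and $d_k$ and large $k$, this and (12) give $d_j\le R/2$ for all $j\le\tau_R$. Hence $\tau_R=\infty$. The convergence argument of Appendix B.2 now applies, and $p$ is the only critical point nearby.

(b) By (8), the total length of the path $(p_j)$ up to $\tau_R$ is at most $C(\gamma+\sum_{l\ge k}\epsilon_l)$. As in (a), $\tau_R=\infty$. Then $p_j$ converges in $M$ and $u_j\to0$. ∎

### B.4 Proof of Theorem 3.3

Take $x_0$ as in Lemma A.4. We may assume that $\zeta<\min(\kappa,1-\kappa)$. By monotonicity and Lemma A.1(c), $\rho_s(p)<1$ for $s<\kappa$, and $\rho_s(p)>1$ for $s>\kappa$.

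**Upper bound.** Choose a rational noncritical $s\in(\kappa,\kappa+\zeta)$. We have $\epsilon_j\ge\delta/k$ for $k\le j\le2k$. By (G2), Lemma B.1(b) applies, and Markov's inequality gives
$$\mathbb P(\tau_R-k>k^{\kappa+\zeta})\le Ck^{s-\kappa-\zeta}\to0.$$

**Lower bound.** Take $s=\kappa-\zeta/2$ and $m=k+\lceil k^{\kappa-\zeta}\rceil$. Lemma B.1(a) gives
$$\mathbb E\sum_{j=k}^{\tau_R\wedge m}\|u_j\|^s=O(k^{-\zeta/2}).$$
Also $\sum_{j=k}^m\epsilon_j\to0$. By (8), both $u_{\tau_R\wedge m}$ and $p_{\tau_R\wedge m}-p$ tend to zero in probability. Hence $\mathbb P(\tau_R\le m)\to0$. ∎

## C Proof of Corollary 3.4

Let $p=x_\infty$, so that $\rho_1(p)\le\rho_{1/a}(p)\le1$. All matrices below act on $N_p$, and a bar denotes expectation over $\xi$. We bound $\rho_1$ from below by coupling with auxiliary matrices, an idea used by Ogura et al. (2016).

Eliminating $z$ from (2) gives
$$Y_{k+1}=S_{\xi_k}Y_k-\theta Y_{k-1},\qquad S_i=(1+\theta)I-c\eta H_i.$$
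We let $Y_k$ be a square matrix, each column of which follows this recursion. Since $\rho_1\le1$, we have $\limsup(\mathbb E\|Y_k\|_F)^{1/k}\le1$ for all initial matrices $Y_0$ and $Y_{-1}$.

Let $R_i$ be any symmetric orthogonal matrices. Given $X_0$ and $X_{-1}$, take $Y_0=X_0$ and $Y_{-1}=X_{-1}\bar R$, and put
$$X_k=\mathbb E[Y_kR_{\xi_0}\cdots R_{\xi_{k-1}}].$$
Then $\|X_k\|_F\le\mathbb E\|Y_k\|_F$. By independence,
$$X_{k+1}=\mathbb E[S_\xi X_kR_\xi]-\theta X_{k-1}\bar R^2\qquad(k\ge0).$$

This recursion therefore has no solution $X_k=\mu^kX$ with $\mu>1$ and $X\ne0$. Equivalently, the operator
$$\mathcal Q_\mu X=\mu^2X-\mu\,\mathbb E[S_\xi XR_\xi]+\theta X\bar R^2$$
is nonsingular for every $\mu>1$. It is self-adjoint for the Frobenius inner product and positive definite for large $\mu$. By continuity, $\mathcal Q_1\succeq0$.

Taking $R_i=I$ gives $\bar H\succeq0$. Taking $R_i=-I$ gives $c\eta\bar H\preceq2(1+\theta)I$.

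Finally, let $Q_i$ be the orthogonal projection on the range of $H_i$, and take $R_i=I-2Q_i$. With $d=\dim N_p$,
$$\operatorname{tr}(S_iR_i)=(1+\theta)(d-2\operatorname{tr}Q_i)+c\eta\operatorname{tr}H_i,\qquad\operatorname{tr}\bar R^2=d-4\operatorname{tr}\bar Q+4\operatorname{tr}\bar Q^2.$$
The inequality $\langle I,\mathcal Q_1I\rangle\ge0$ becomes
$$c\eta\operatorname{tr}\bar H\le2c\operatorname{tr}\bar Q+4\theta\operatorname{tr}\bar Q^2.$$
Since $\operatorname{tr}\bar Q^2\le\operatorname{tr}\bar Q\le b$, the right side is at most $2b(2-c)$. The Hessian $\nabla^2f(p)$ equals $\bar H$ on $N_p$ and vanishes on $T_p$, which completes the proof. ∎
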